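\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\E}{\mathbb{E}}

\title{A universally optimal phylogenetic diversity index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A phylogenetic diversity index shares the edge lengths of a rooted tree among its species, and the resulting scores rank the species for conservation. Such a ranking should change little when species go extinct, and its top $k$ species should keep capturing much of the diversity that any $k$ survivors can capture. Frohn and Manson asked which indices best meet these two demands. We define a single index from the Horton--Strahler orders of the tree and prove that, on every binary tree shape, its worst-case performance is optimal for both demands up to absolute constants. The lower bounds hold even if a new point of the diversity index polytope is chosen after each extinction with full knowledge of the future. In contrast, the worst case of the Fair Proportion Index has the worst possible order of magnitude for both demands on every tree shape.
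\end{abstract}

\section{Introduction}\label{sec:intro}
Conservation programmes cannot protect every species, so they work from priority lists. One way to draw up a list is to share out the phylogenetic diversity~\cite{Faith} of a tree among its species and to sort the species by their shares. The Fair Proportion Index, on which the original EDGE lists were built~\cite{Isaac}, and the Equal Splits Index~\cite{RM} are the best-known rules of this kind; see~\cite{WM} for a recent survey. Manson and Steel~\cite{MS} axiomatized the whole family. Frohn and Manson~\cite{FM} proposed to select an index by optimizing over the polytope of all possible score vectors, and they ended their article with two problems. Which index best preserves the ranking when extinctions occur? For which index do the $k$ highest-ranked species best represent the diversity of the tree?

Earlier results on the first problem are negative. Fischer, Francis and Wicke~\cite{FFW} showed that every tree has edge lengths for which suitable extinctions reverse the Fair Proportion ranking, and Manson~\cite{Manson} extended this behaviour to a large class of indices. For the second problem, Redding et al.~\cite{Redding} observed that highly ranked species often capture more diversity than expected, whereas Wicke and Fischer~\cite{WF} gave unrooted trees on which the species with the largest Shapley values capture almost none. A related quantity, the difference between the diversity of a set and the sum of its scores, is analysed for two indices in~\cite{BS} and is optimized on a given weighted tree in~\cite{FM2}. To our knowledge, no index has been shown to produce optimal rankings in either sense. In this article we formalize both problems and solve them, up to absolute constants, with one index.

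We first fix the model. Let $T=(V,E)$ be a rooted binary tree with root $\rho$ whose leafset $X$ consists of $n\geq 2$ \emph{taxa}. For $v\neq\rho$, let $\ell(v)\geq 0$ be the length of the edge entering $v$, and put $\ell(\rho)=0$. We call $\ell$ \emph{ultrametric} if all taxa have the same distance from $\rho$. For a non-empty set $Y\subseteq X$, let $T_Y$ be the union of the paths from $\rho$ to the taxa in $Y$, and let $V_Y$ be its vertex set. The \emph{phylogenetic diversity} of $Y$ is $\PD(Y)=\sum_{v\in V_Y}\ell(v)$. For $v\in V_Y$, let $T_Y[v]$ be the binary tree obtained from the part of $T_Y$ rooted at $v$ by suppressing all vertices of out-degree one, and let $Y[v]$ be its leafset. A binary tree is \emph{balanced} if all its leaves are the same number of edges away from its root.

Following~\cite{FM,MS}, a \emph{diversity index} of $T_Y$ assigns the score
\[
s_x=\sum_{v\in V_Y}\gamma(x,v)\,\ell(v)
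\]
to each $x\in Y$, where the non-negative coefficients $\gamma(x,v)$ satisfy
\begin{align}
&\text{convexity:}&&\textstyle\sum_{x\in Y}\gamma(x,v)=1&&\text{for all }v\in V_Y,\label{convexity}\\
&\text{descent:}&&\gamma(x,v)=0&&\text{whenever }x\notin Y[v],\label{descent}\\
&\text{neutrality:}&&\gamma(x,v)=\gamma(\phi(x),v')&&\text{for every isomorphism }\phi:T_Y[v]\to T_Y[v'].\label{neutrality}
\end{align}
Isomorphisms ignore labels and lengths, and $v=v'$ is allowed. By~\eqref{neutrality}, edges in series are allocated as if they had been merged. As in the definition of $\PD$, the path from $\rho$ to the survivors is always retained. The score vectors form the \emph{diversity index polytope} $\mathcal P(T_Y,\ell)$. The Fair Proportion Index has $\gamma(x,v)=1/|Y[v]|$ for $x\in Y[v]$. The Equal Splits Index passes each length down the tree and halves it at every branching.

A \emph{ranking} for $s\in\mathcal P(T_Y,\ell)$ lists $Y$ by non-increasing score. We measure the quality of rankings in two ways.

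\begin{definition}
A \emph{scenario} on $T$ consists of edge lengths $\ell$ and an order $z_1,\dots,z_n$ in which the taxa go extinct. Put $Y_t=X\setminus\{z_1,\dots,z_t\}$. A \emph{protocol} selects a point of $\mathcal P(T_{Y_t},\ell)$ and a ranking $\pi_t$ for it, for each $t\in\{0,\dots,n-1\}$. The \emph{displacement} $d_t$ is the least number of taxa whose removal from $Y_t$ leaves a set on which $\pi_{t-1}$ and $\pi_t$ agree. We put $d_n=0$ and write $d_{(1)}\geq\dots\geq d_{(n)}$ for the sorted displacements.
\end{definition}

\begin{definition}
Let $S$ consist of the first $k$ taxa in a ranking of $Y$. The \emph{$k$-shortfall} of the ranking is the least $r\geq 1$ such that $\PD(O)\leq r\cdot\PD(S)$ for all $O\subseteq Y$ with $|O|=k$.
\end{definition}

The displacement is the Ulam distance between consecutive lists, that is, the number of survivors which have to be moved to update the list. A protocol may depend on the whole scenario, change its index at every step and break ties as it likes. When we use a named index as a protocol, ties are broken by one fixed order of $X$. Our index is based on the classification of river networks by Horton~\cite{Horton} and Strahler~\cite{Strahler}.

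\begin{definition}\label{def:strahler}
The \emph{order} $\omega_Y(v)$ and the \emph{core} $K_Y(v)$ of $v\in V_Y$ are defined recursively. A taxon $x$ has order $0$ and core $\{x\}$. If $v$ has two children in $T_Y$ of the same order $j$, then $v$ has order $j+1$ and its core is the union of their cores. Otherwise, $v$ inherits the order and the core of its child of largest order in $T_Y$. The \emph{Strahler Index} shares each length $\ell(v)$ equally among the taxa in $K_Y(v)$.
\end{definition}

Isomorphisms preserve cores, so conditions~\eqref{convexity} to~\eqref{neutrality} hold. All scores can be computed in linear time by one pass up the tree and one pass down.

\begin{example}\label{ex:first}
Let $v_1=(x_1,x_2)$, $v_2=(x_3,x_4)$, $v_3=(v_1,v_2)$, $v_4=(x_5,x_6)$, $v_5=(v_3,v_4)$ and $\rho=(v_5,x_7)$, where each pair lists the children of a vertex, and let all edges have length $1$. The vertices $v_3$, $v_5$ and $\rho$ have order $2$ and core $\{x_1,\dots,x_4\}$. The Strahler scores are $(2,2,2,2,\frac32,\frac32,1)$. If $x_1$ goes extinct, the cores of $v_3$ and $v_5$ become $\{x_3,x_4\}$ and $\{x_3,\dots,x_6\}$, and the survivors have scores $(2,\frac94,\frac94,\frac74,\frac74,1)$.
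\end{example}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
 & Strahler Index, & every protocol, & Fair Proportion,\\
measure & in every scenario & in some scenario & in some scenario\\
\midrule
$t$-th largest displacement & $\leq 3h_t-1$ & $\geq\lfloor h_t/8\rfloor$ & $\geq\lfloor n/9\rfloor$ for $t\leq n/9$\\
total displacement & $\leq 3W$ & $\geq (W-4)/16$ & $\geq\lfloor n/9\rfloor^2$\\
largest $k$-shortfall & $\leq 4M_k/k$ & $\geq M_k/(3k)$ & $\geq n/(3k)$\\
\bottomrule
\end{tabular}
\caption{The main results (Theorems~\ref{thm:stable} and~\ref{thm:top}, and Proposition~\ref{prop:FP} for $n\geq 9$). They hold on every tree $T$. The numbers $h_t$, $W$ and $M_k$ depend only on the shape of $T$ and are defined in~\eqref{invariants}.}\label{tab:results}
\end{table}

Table~\ref{tab:results} summarizes our results. The bounds match on each tree shape separately, a property known in algorithm design as \emph{universal optimality}~\cite{HWZ}. Averaged over a scenario, the Strahler Index displaces $O(\log n)$ taxa per extinction on every tree and $O(1)$ in expectation on a Yule tree, while the Fair Proportion Index can displace $\Omega(n)$ on every tree. We also determine the optimal expected displacement of an individual extinction when the index may be chosen at random (Theorem~\ref{thm:random}).

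The idea is that neutrality leaves no freedom on a balanced pendant subtree, and that extinctions can expose every balanced tree hidden in $T$. The Strahler Index spreads each edge over a largest hidden balanced tree and no further, so it only incurs costs that can be forced on every index. Our proofs use conditions~\eqref{convexity} to~\eqref{neutrality} directly and need no description of the polytope by facets.

Section~\ref{sec:notation} collects the required facts about orders. Section~\ref{sec:stable} treats displacement and Section~\ref{sec:top} treats the shortfall. Section~\ref{sec:conclusion} discusses the scope of the results and open questions.

\section{Notation and background}\label{sec:notation}
We omit the subscript $Y$ when $Y=X$ and write $\omega(T)=\omega(\rho)$. Let $P(v)$ be the path from $\rho$ to $v$. An \emph{antichain} is a set of vertices none of which descends from another. A \emph{junction of order $j\geq 1$} in $T_Y$ is a vertex with two children of order $j-1$, and the \emph{junctions of order $0$} are the taxa. Let $N_j(Y)$ be the number of junctions of order $j$ in $T_Y$, and put $N_j=N_j(X)$. These are the stream numbers of Horton and Strahler. The following facts are classical; see~\cite{ELS} for background.

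\begin{lemma}\label{lem:orders}
Let $\emptyset\neq Y'\subseteq Y\subseteq X$.
\begin{enumerate}
\item For $v\in V_Y$, the core $K=K_Y(v)$ has $2^{\omega_Y(v)}$ elements and $T_K[v]$ is balanced.
\item Orders do not decrease towards the root, and $\omega_{Y'}(v)\leq\omega_Y(v)$ for all $v\in V_{Y'}$.
\item The junctions of order $j$ in $T_Y$ form a largest antichain of vertices of order at least $j$. In particular, $N_j(Y')\leq N_j(Y)$ and $2N_{j+1}(Y)\leq N_j(Y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two claims follow from Definition~\ref{def:strahler} by induction from the leaves. The junctions of order $j$ are exactly the vertices of order at least $j$ with no child of order at least $j$. Hence they form an antichain, and the subtree at any vertex of order at least $j$ contains one of them. This shows that the antichain is a largest one. The first inequality now follows from the second claim, and the other one by considering the children of the junctions of order $j+1$.
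\end{proof}

For $t,k\in\{1,\dots,n\}$, we define
\begin{equation}\label{invariants}
\begin{gathered}
h_t=\max\{2^j:N_j\geq t\},\qquad W=\sum_{t=1}^nh_t=n+\sum_{j\geq 1}2^{j-1}N_j,\\
M_k=\max\Big\{\sum_{v\in A}2^{\omega(v)}:A\text{ is an antichain in }T,\ |A|\leq k\Big\}.
\end{gathered}
\end{equation}
Thus, extinctions can expose $t$ disjoint balanced pendant subtrees with $h_t$ taxa each, or at most $k$ of them with $M_k$ taxa in total. Lemma~\ref{lem:orders} gives $N_j\leq n/2^j$, and we obtain
\[
h_t\leq n/t,\qquad n\leq W\leq n\big(1+\tfrac12\log_2n\big),\qquad k\leq M_k\leq n.
\]

\begin{example}\label{ex:invariants}
In Example~\ref{ex:first} we have $(N_0,N_1,N_2)=(7,3,1)$, $(h_1,\dots,h_7)=(4,2,2,1,1,1,1)$ and $(M_1,M_2,M_3)=(4,6,7)$. A caterpillar, that is, a tree with a single cherry, has $h_1=2$, $h_t=1$ for $t\geq 2$, and $M_k\leq k+1$. A balanced tree has $W=n(1+\frac12\log_2n)$ and $M_k=n$.
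\end{example}

Our lower bounds use neutrality only through the next lemma.

\begin{lemma}\label{lem:forced}
Suppose that $T_Y[v]$ is balanced. Then every diversity index of $T_Y$ has $\gamma(x,v)=1/|Y[v]|$ for all $x\in Y[v]$, and $\gamma(\cdot,u)$ is constant on $Y[v]$ for all $u\in P(v)$.
\end{lemma}
\begin{proof}
The automorphisms of $T_Y[v]$ act transitively on $Y[v]$, and each of them extends by the identity to an automorphism of $T_Y[u]$. Now apply~\eqref{convexity} to~\eqref{neutrality}.
\end{proof}

We will estimate displacements in two ways. If ties are broken by a fixed order, then $d_t$ is at most the number of survivors whose score changes. Conversely, if $\pi_{t-1}$ and $\pi_t$ disagree on $m$ disjoint pairs of survivors, then $d_t\geq m$.

\section{On the stability of diversity rankings}\label{sec:stable}
In this section we show that the numbers $h_t$ govern both what the Strahler Index achieves and what no protocol can avoid.

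\subsection{An upper bound for the Strahler Index}
The key observation is that an extinction which changes many scores must destroy a junction of high order.

\begin{lemma}\label{lem:step}
Let $z\in Y\subseteq X$ and $Y'=Y\setminus\{z\}\neq\emptyset$. There is an integer $i\geq 0$ such that $N_j(Y')<N_j(Y)$ for all $j\leq i$, and at most $3\cdot 2^i-1$ taxa in $Y'$ have different Strahler scores in $T_Y$ and $T_{Y'}$.
\end{lemma}
\begin{proof}
For $v\in V_Y\setminus V_{Y'}$, put $\omega_{Y'}(v)=-1$ and $K_{Y'}(v)=\emptyset$. Call $v$ \emph{lowered} if $\omega_{Y'}(v)<\omega_Y(v)$. Nothing changes outside $P(z)$, and $z$ is lowered from $0$ to $-1$. Suppose that $c\neq\rho$ is lowered from $j$ to $j-1$, and let $p$ and $w$ be its parent and sibling in $T$. There are four cases.
\begin{description}
\item[Case 1:] $w\notin V_Y$ or $\omega_Y(w)\leq j-2$. Then $p$ is lowered from $j$ to $j-1$. Before and after the extinction, it has the same core as $c$ and is not a junction.
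\item[Case 2:] $w\in V_Y$ and $\omega_Y(w)=j$. Then $p$ is lowered from $j+1$ to $j$ and ceases to be a junction. Its core changes from $K_Y(c)\cup K_Y(w)$ to $K_Y(w)$.
\item[Case 3:] $w\in V_Y$ and $\omega_Y(w)=j-1$. Then $p$ keeps the order $j$ and becomes a junction. Its core changes from $K_Y(c)$ to $K_{Y'}(c)\cup K_Y(w)$.
\item[Case 4:] $w\in V_Y$ and $\omega_Y(w)>j$. Then $p$ keeps its order and its core, and it is not a junction before or after the extinction.
\end{description}
In Cases 3 and 4, every vertex above $p$ keeps its order and its status as a junction, and its core changes at most by the replacement of $K_Y(p)$ with $K_{Y'}(p)$.

Hence, the lowered vertices form a path from some vertex $u$ down to $z$, along which only Cases 1 and 2 occur. Put $j=\omega_Y(u)$. This path contains one junction of $T_Y$ of each order $0,\dots,j$ and no junction of $T_{Y'}$. All old and new cores of its vertices are subsets of $K_Y(u)$, and $z\in K_Y(u)$.

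If $u=\rho$ or Case 4 applies to $c=u$, then no junction is created, and only the $2^j-1$ survivors in $K_Y(u)$ can have a coefficient changed. We take $i=j$. If Case 3 applies to $c=u$, then the only new junction has order $j\geq1$, and only the $2^j-1+2^{j-1}$ survivors in $K_Y(u)\cup K_Y(w)$ can have a coefficient changed. We take $i=j-1$.
\end{proof}

\begin{proposition}\label{prop:upper}
In every scenario, the Strahler Index satisfies $d_{(t)}\leq 3h_t-1$ for all $t$.
\end{proposition}
\begin{proof}
Let $h_t=2^j$, so that $N_{j+1}<t$. By Lemma~\ref{lem:step}, an extinction with displacement larger than $3\cdot 2^j-1$ decreases the number of junctions of order $j+1$. By Lemma~\ref{lem:orders}.3, this number never increases. Thus, there are fewer than $t$ such extinctions.
\end{proof}

\subsection{A construction of worst-case scenarios}
Next, we expose each junction as the root of a balanced pendant subtree and force one quarter of this subtree to overtake one half of it. A protocol could try to let this happen gradually. We prevent this by placing the scores in arithmetic progression.

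\begin{proposition}\label{prop:lower}
There is a scenario on $T$ with positive ultrametric edge lengths and the following property. For every protocol and every junction $u$ of order $j\geq 2$ in $T$, the extinction of some taxon in $K(u)$ has displacement at least $2^{j-3}$.
\end{proposition}
\begin{proof}
A \emph{branch} is a maximal directed path in $T$ whose vertices have the same order. Each branch ends in a junction, and a path from $\rho$ meets at most one branch of each order. At each junction of positive order, call one child left and the other right. This orders every core from left to right. A branch is \emph{left} if it starts at the left child of a junction.

\medskip\noindent\underline{The edge lengths.} Put $\lambda_j=(4n)^{-j}$ and $\varepsilon=\lambda_n/n$. Give each branch of order $j\geq 1$ the total length
\[
\lambda_j+\frac{2^{j-1}\varepsilon}{1-2^{-j}}\quad\text{if it is left},\qquad\lambda_j\quad\text{otherwise},
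\]
and spread this length evenly over the edges entering its vertices. A branch consisting of $\rho$ alone is ignored. The extra length of a left branch of order $j$ is at most $2^j\varepsilon\leq\lambda_j$. Therefore, on any path from $\rho$, the edges entering vertices of order at least $j\geq1$ have total length at most $2\sum_{i\geq j}\lambda_i\leq 3\lambda_j$. Since $3\lambda_1<1$, we can give the pendant edges positive lengths which put all taxa at distance $1$ from $\rho$. Every index then satisfies
\begin{equation}\label{deficit}
1-s_x=\sum_{v\in P(x)\setminus\{x\}}\big(1-\gamma(x,v)\big)\,\ell(v).
\end{equation}

Suppose that $v$ is a junction of order $m\geq 1$ in $T$ and that $Y[v]=K(v)$. Number the cherries of $T_Y[v]$ from left to right, starting at $0$, and let $c_v(x)$ be the number of the cherry containing $x$. We claim that, for all $s\in\mathcal P(T_Y,\ell)$,
\begin{equation}\label{progression}
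s_x-\varepsilon\,c_v(x)\quad\text{is the same for all }x\in K(v).
\end{equation}
Indeed, by Lemma~\ref{lem:forced}, the vertices of $P(v)$ contribute the same amount to~\eqref{deficit} for all these taxa. Below $v$, the path to $x$ traverses one complete branch of each order $i\in\{1,\dots,m-1\}$, and $\gamma(x,\cdot)=2^{-i}$ on this branch by the same lemma. The branch contributes $(1-2^{-i})\lambda_i$, plus $2^{i-1}\varepsilon$ if it is left. Finally, $c_v(x)$ is the sum of $2^{i-1}$ over those of the branches which are not left. This proves~\eqref{progression}.

\medskip\noindent\underline{The extinction order.} Call $v$ a \emph{head} if $v=\rho$ or $v$ has smaller order than its sibling. The cores of the heads partition $X$, because a taxon $x$ lies in the core of the lowest head on $P(x)$ and of no other head. Let these cores go extinct one after another by non-decreasing size, each from left to right.

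Fix a junction $u$ of order $j\geq 2$. Its core is an interval in the core of the lowest head on $P(u)$, which has order at least $j$. Every other taxon below $u$ lies in the core of a head strictly below $u$, which has order less than $j$. Hence, the taxa of $K(u)$ go extinct consecutively, and $Y[u]=K(u)$ holds just before the first of them does.

\medskip\noindent\underline{The forced reversal.} Put $a=2^{j-2}$. Split $K(u)$ into its first quarter $Z$, its second quarter $A$ and its right half $B$. For $\tau\in\{0,\dots,a\}$, let $s^\tau$ be the scores selected by the protocol when exactly $\tau$ taxa of $Z$ are extinct and the rest of $K(u)$ is next to go. Let $x\in A$ and $y\in B$. From~\eqref{progression} with $v=u$ we get $s^0_x<s^0_y$.

At time $a$, Lemma~\ref{lem:forced} gives both taxa the coefficient $2^{-i}$ on their branches of order $i\leq j-2$. On their branches of order $j-1$, it gives $x$ the coefficient $2^{2-j}$ and $y$ the coefficient $2^{1-j}$. The vertices of $P(u)$ contribute between $0$ and $3\lambda_j$ to~\eqref{deficit}, and the extra lengths of left branches below $u$ contribute between $0$ and $2^j\varepsilon\leq\lambda_j$. Since $2^j\leq n$,
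\[
s^a_x-s^a_y\geq 2^{1-j}\lambda_{j-1}-4\lambda_j=\big(2^{3-j}n-4\big)\lambda_j>0.
\]
For $j=2$ we have $a=1$, so a single extinction reverses a pair and we are done.

Let $j\geq 3$. Then $A=K(v)$ and $B=K(w)$ for junctions $v$ and $w$ of positive order, to which~\eqref{progression} applies at all times $\tau$. Thus, there are real numbers $\sigma_0,\dots,\sigma_a$ with
\[
s^\tau_x-s^\tau_y=\varepsilon\big(\sigma_\tau+c_v(x)-c_w(y)\big)\qquad\text{for all }x\in A,\ y\in B.
\]
The sets $A$ and $B$ consist of $a/2$ and $a$ cherries. So, for each $g\in\{0,1,\dots,a/2\}$, there are $a$ disjoint pairs $(x,y)\in A\times B$ with $c_w(y)=c_v(x)+g$. All of them have the score difference $\varepsilon(\sigma_\tau-g)$, and we have shown that $\sigma_0<g<\sigma_a$.

There are $a/2+1$ values of $g$ but only $a-1$ intermediate times. Hence, some $g$ equals $\sigma_\tau$ for at most one $\tau$. The sequence $(\sigma_\tau)$ therefore passes from strictly below $g$ to strictly above $g$ within at most two extinctions. These extinctions reverse all $a$ pairs, so one of them reverses at least $a/2=2^{j-3}$ pairs, however ties are broken.
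\end{proof}

A second scenario takes care of trees with few junctions of high order.

\begin{lemma}\label{lem:triples}
There is a scenario on $T$ in which every protocol has total displacement at least $(n-2)/4$.
\end{lemma}
\begin{proof}
We proceed in rounds $r=1,2,\dots$ while at least three taxa survive. In round $r$, take a lowest vertex $u$ with at least three surviving descendants. One child of $u$ has exactly two of them, say $x$ and $z$, and the other child has one or two, among them $y$. Let $w$ be the last common ancestor of $x$ and $z$, and set $\ell(w)=10^{-r}$ and $\ell(y)=\frac34\cdot10^{-r}$. The fourth survivor below $u$, if there is one, goes extinct first, followed by $z$, $x$ and $y$. After the last round, the remaining taxa go extinct in any order. All lengths that were not set are zero.

Edges set in earlier rounds have no surviving descendants in round $r$, and edges set in later rounds add at most $\frac19\cdot10^{-r}$ to the scores of $x$ and $y$. By Lemma~\ref{lem:forced}, just before the extinction of $z$ we have $s_x\leq(\frac12+\frac19)10^{-r}<s_y$, and just after it we have $s_x\geq 10^{-r}>(\frac34+\frac19)10^{-r}\geq s_y$. So each round reverses a pair, and there are at least $(n-2)/4$ rounds.
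\end{proof}

\subsection{The optimal displacement on every tree}
We can now state our answer to the first problem.

\begin{theorem}\label{thm:stable}
Let $T$ be a rooted binary tree with $n\geq2$ taxa.
\begin{enumerate}
\item In every scenario, the Strahler Index satisfies $d_{(t)}\leq 3h_t-1$ for all $t$, and its total displacement is at most $3W$.
\item There is a scenario with positive ultrametric edge lengths in which every protocol satisfies $d_{(t)}\geq\lfloor h_t/8\rfloor$ for all $t$.
\item There is a scenario in which every protocol has total displacement at least $(W-4)/16$.
\end{enumerate}
\end{theorem}
\begin{proof}
\underline{1.:} This is Proposition~\ref{prop:upper}, summed over $t$ for the second statement.

\underline{2.:} Take the scenario of Proposition~\ref{prop:lower}. If $h_t=2^j\geq 4$, then there are at least $t$ junctions of order $j$. Their cores are disjoint, so $d_{(t)}\geq h_t/8$. For $h_t\leq2$ there is nothing to prove.

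\underline{3.:} The terms with $h_t\leq 2$ contribute at most $2n$ to $W$. Hence, the same scenario forces a total displacement of at least $(W-2n)/8$. Lemma~\ref{lem:triples} forces $(n-2)/4$. The larger of these bounds is at least their mean, which is $(W-4)/16$.
\end{proof}

In particular, the Strahler Index is optimal at once for the largest single displacement, which has the order of $2^{\omega(T)}$, and for the total displacement. The latter is always $O(n\log n)$, and on a balanced tree with $n\geq4$ no protocol can guarantee less than $\frac1{32}n\log_2n$. Typical trees behave better, as we show in Appendix~\ref{app:yule}.

\begin{proposition}\label{prop:yule}
If $T$ is a Yule tree with $n$ taxa, then $\E[W]=O(n)$. Hence, the expected total displacement of the Strahler Index is $O(n)$, even if the scenario is chosen after seeing $T$.
\end{proposition}

\subsection{A guarantee for each individual extinction}
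The large displacements in Theorem~\ref{thm:stable}.2 cannot be avoided, but their timing can be randomized. For this we use a second family of indices, given by splitting ratios at the vertices as in~\cite{MS}. For $\eta\in[1,2]$, the \emph{$\eta$-Splits Index} passes each length down $T_Y$ by the following rule. At a vertex whose two children have $a\leq b$ surviving descendants, with $a\geq1$, it is split equally if $b\leq\eta a$, and otherwise all of it goes to the larger side. Thus, $\gamma(x,v)$ is the product of the splitting fractions on the path from $v$ to $x$, and conditions~\eqref{convexity} to~\eqref{neutrality} hold.

\begin{theorem}\label{thm:random}
Let $T$ be a rooted binary tree with $n\geq2$ taxa.
\begin{enumerate}
\item If $\eta$ is drawn once, uniformly from $[1,2)$, then the $\eta$-Splits Index satisfies $\E[d_t]\leq 300\,\omega(T)$ for every fixed scenario and every $t$.
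\item There is a scenario with positive ultrametric edge lengths in which every randomized protocol satisfies $\E[d_t]\geq(\omega(T)-1)/16$ for some $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\omega=\omega(T)\geq1$.

\underline{1.:} Let $R_Y(u)$ be the set of taxa with $\gamma(x,u)>0$ for $\eta=2$. It contains the corresponding set for every smaller $\eta$. We have
\begin{equation}\label{reach}
|R_Y(u)|\leq 5^{\omega_Y(u)}\sqrt{|Y[u]|}
\end{equation}
by induction from the leaves. Indeed, the step is immediate if only one child receives a share. If both do, then each has at most $\frac23|Y[u]|$ survivors, one has order less than $\omega_Y(u)$, and $(1+\frac15)\sqrt{2/3}<1$.

Now let $Y'=Y\setminus\{z\}\neq\emptyset$, and let $p$ be the lowest vertex of $P(z)$ with two children in $T_Y$. If $z$ has at least two surviving relatives below $p$, then they receive everything at $p$ before and after the extinction, because $\eta<2$. Otherwise, the change at $p$ affects one survivor. Call a proper ancestor $u$ of $p$ \emph{switched} if its splitting fractions change. If $\gamma(x,v)$ changes, then one of its factors changes, and its old or new value is positive. So, with at most one exception, each survivor whose score changes lies in $R_Y(u)\cup R_{Y'}(u)$ for a switched vertex $u$.

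Only a vertex $u$ with two children in $T_Y$ can be switched. Let them have $a\leq b$ descendants in $Y$, and put $m=a+b$. If $z$ lies on a strictly larger side, then $u$ is switched exactly when $(b-1)/a\leq\eta<b/a$. Otherwise, $a\geq 2$ and $u$ is switched exactly when $b/a\leq\eta<b/(a-1)$. In both cases, a switch requires $b\leq 2a$ and has probability at most $4/a\leq 12/m$. List the vertices which can be switched from bottom to top, and let $m_i$ be the value of $m$ at the $i$-th of them. The condition $b\leq2a$ gives $m_i\geq(3/2)^i$. By~\eqref{reach} and $(3/2)^4>5$,
\[
\E[d_t]\leq 1+\sum_i\frac{24}{m_i}\min\big\{m_i,5^\omega\sqrt{m_i}\big\}\leq 1+24\Big(8\omega+\sum_{i\geq1}(2/3)^{i/2}\Big)\leq 192\,\omega+108\leq300\,\omega.
\]

\underline{2.:} Take the scenario of Proposition~\ref{prop:lower} and consider the extinctions of the $2^\omega$ taxa in $K(\rho)$. For $2\leq j\leq\omega$, this core is the disjoint union of the cores of $2^{\omega-j}$ junctions of order $j$. So at least $2^{\omega-j}$ of these extinctions have displacement at least $2^{j-3}$. Any $d\geq0$ is at least the sum of $2^{j-4}$ over all $j\geq2$ with $2^{j-3}\leq d$. Hence, for every outcome of the protocol, these $2^\omega$ displacements add up to at least $(\omega-1)2^{\omega}/16$. Taking expectations proves the claim.
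\end{proof}

Averaging over $\eta$ has the following consequence. Given any probabilistic model for which taxa go extinct and in what order, with arbitrary correlations, there is a fixed $\eta$ whose expected total displacement is at most $300\,\omega(T)\leq300\log_2n$ times the expected number of extinctions.

\section{On the diversity of the top-ranked taxa}\label{sec:top}
We turn to the second problem. The Strahler Index does well here because it allocates the edges above any $k$ taxa to a small set of recipients.

\begin{lemma}\label{lem:recipients}
Let $O\subseteq Y\subseteq X$ with $|O|=k\geq1$, and let $Q=\bigcup_{v\in V_O}K_Y(v)$. Then $|Q|\leq 3M_k$.
\end{lemma}
\begin{proof}
Call $w\in V_Y$ an \emph{exit} if either $w\in O$, or $w\notin V_O$ and its sibling $p$ lies in $V_O$ and satisfies $\omega_Y(p)\leq\omega_Y(w)$. The exits form an antichain. A path from $v\in V_O$ to a taxon of $K_Y(v)$ either ends in $O$ or leaves $V_O$ at an exit. Hence, $Q$ is covered by the cores of the exits.

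Partition $V_O$ into $k$ directed paths which end in the taxa of $O$, and assign each exit to the path containing it or, if it is not in $O$, its parent. Fix one path and list its exits $w_0,\dots,w_r$ from bottom to top, so that $w_0\in O$. Put $e_i=\omega_Y(w_i)$. For $i\geq1$, the sibling $p_i$ of $w_i$ lies on the path, and $f_i=\omega_Y(p_i)\leq e_i$. We claim that
\[
2^{e_0}+\dots+2^{e_{i-1}}<2^{f_i+1}\qquad\text{for }1\leq i\leq r.
\]
This holds for $i=1$. Suppose that it holds for some $i<r$, and note that $p_{i+1}$ is the parent of $w_i$ or lies above it. If $f_i<e_i$, then $f_{i+1}\geq e_i$ and the next sum is less than $2^{e_i+1}$. If $f_i=e_i$, then $f_{i+1}\geq e_i+1$ and the next sum is less than $3\cdot2^{e_i}$. The claim follows.

Consequently, the cores of $w_0,\dots,w_r$ contain fewer than $3\cdot2^{e_r}\leq3\cdot2^{\omega(w_r)}$ taxa in total. The top exits of the $k$ paths form an antichain, so summing over the paths gives $|Q|\leq3M_k$.
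\end{proof}

\begin{theorem}\label{thm:top}
Let $T$ be a rooted binary tree with $n\geq2$ taxa and let $1\leq k\leq n$.
\begin{enumerate}
\item For all $\ell$ and all $Y\subseteq X$ with $|Y|\geq k$, every ranking for the Strahler Index of $T_Y$ has $k$-shortfall at most $1+3M_k/k\leq4M_k/k$.
\item There are $\ell$ and $Y\subseteq X$ with $|Y|\geq k$ such that every ranking for every point of $\mathcal P(T_Y,\ell)$ has $k$-shortfall at least $M_k/(3k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\underline{1.:} Let $S$ be the set of the first $k$ taxa and let $\theta$ be their smallest score. By~\eqref{convexity} and~\eqref{descent},
\begin{equation}\label{threshold}
k\theta\leq\sum_{x\in S}s_x\leq\PD(S).
\end{equation}
Let $O\subseteq Y$ with $|O|=k$ and define $Q$ as in Lemma~\ref{lem:recipients}. For $v\in V_O\setminus V_S$, the whole length $\ell(v)$ is allocated to taxa in $Q\setminus S$, and these have scores at most $\theta$. Therefore,
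\[
\PD(O)\leq\PD(S)+\sum_{v\in V_O\setminus V_S}\ell(v)\leq\PD(S)+\theta|Q|\leq\Big(1+\frac{3M_k}{k}\Big)\PD(S).
\]

\underline{2.:} We may assume that $M_k>3k$. Take an antichain attaining $M_k$ and remove its vertices of order $0$. The cores of the remaining vertices are disjoint, and their union $Y$ satisfies $|Y|\geq M_k-k>\frac23M_k>2k$. Each of these cores is the union of two halves $K(v)$ and $K(w)$, where $v$ and $w$ are the children of a junction. For each such pair, set $\ell(w)=|K(w)|$ and $\ell(x)=1+\varepsilon$ for all $x\in K(v)$, where $\varepsilon>0$. All other lengths are zero.

By Lemma~\ref{lem:forced}, every index gives the score $1$ to the taxa in the sets $K(w)$, and the score $1+\varepsilon$ to the other $|Y|/2>k$ taxa. So the first $k$ taxa have diversity $k(1+\varepsilon)$. On the other hand, some $k$ taxa meet all the sets $K(w)$, and they have diversity at least $|Y|/2>M_k/3$. The claim follows for small $\varepsilon$.
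\end{proof}

The lengths in the last construction are not ultrametric. For ultrametric lengths we prove optimality up to a factor $O(1+\log k)$; see Appendix~\ref{app:ultra}.

\begin{proposition}\label{prop:ultra}
Let $U_k=\max\{2^j\min\{k,N_j\}/k:1\leq2^j\leq k\}$, where $j$ is an integer. If $\ell$ is required to be ultrametric, then Theorem~\ref{thm:top} holds with the upper bound $(4+\frac12\log_2k)\,U_k$ and the lower bound $U_k/2$.
\end{proposition}

Finally, we compare with the established indices. Every displacement is less than $n$. Every $k$-shortfall is at most $n/k$ by~\eqref{threshold}, because the first $k$ scores add up to at least $(k/n)\PD(Y)$. In Appendix~\ref{app:FP} we show that the Fair Proportion Index attains these trivial bounds, up to constants, on every tree.

\begin{proposition}\label{prop:FP}
Let $T$ be a rooted binary tree with $n\geq9$ taxa and let $r=\lfloor n/9\rfloor$.
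\begin{enumerate}
\item There is a scenario in which the Fair Proportion Index has $d_1,\dots,d_r\geq r$.
\item If $T$ is a caterpillar, then the same holds for the Equal Splits Index.
\item For each $k$, there are edge lengths for which every Fair Proportion ranking of $X$ has $k$-shortfall at least $n/(3k)$.
\end{enumerate}
\end{proposition}

\begin{example}
Continuing Example~\ref{ex:invariants}, let $T$ be a caterpillar with $n=9000$. Under the Fair Proportion Index, each of the first $1000$ extinctions can displace $1000$ taxa, and the $10$-shortfall can reach $300$. Under the Strahler Index, no extinction displaces more than five taxa and the $10$-shortfall never exceeds $4.3$, whatever the scenario.
\end{example}

\section{Conclusions and future research}\label{sec:conclusion}
Theorems~\ref{thm:stable} and~\ref{thm:top} answer both problems of Frohn and Manson in the worst-case sense on every tree shape. The two objectives do not conflict. Both are limited by the balanced subtrees which extinctions can expose, and one parameter-free index reaches both limits up to absolute constants. Re-optimizing over the polytope after each extinction therefore cannot improve these guarantees by more than constants.

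Our optimality statements take the worst case over edge lengths and extinctions. For one particular scenario, or for the shortfall on the original tree alone, another index may do much better. We have also not determined the best constants, and the logarithmic gap in Proposition~\ref{prop:ultra} remains.

The Strahler Index has a price. It gives some taxa no share of an ancestral edge, and it depends on how short edges are resolved. Some dependence of this kind is unavoidable, because the Fair Proportion Index is the only index that is continuous under the contraction of edges~\cite[Theorem~6]{MS}, and Proposition~\ref{prop:FP} applies to it. It would be useful to quantify this trade-off, for instance with the relaxed continuity of~\cite{FM2}. Other natural goals are an extension to trees with polytomies and a single randomized index which attains the upper bounds of Theorems~\ref{thm:stable}, \ref{thm:random} and~\ref{thm:top} together.

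\appendix
\section{Proof of Proposition~\ref{prop:yule}}\label{app:yule}
In a Yule tree with $m\geq2$ taxa, the two subtrees of the root have sizes $a$ and $m-a$, with $a$ uniform on $\{1,\dots,m-1\}$, and given $a$ they are independent Yule trees. Let $f(m)$ be the expectation of $5^{\omega}$, where $\omega$ is the order of the root. If the children of the root have orders $\omega_1$ and $\omega_2$, then $5^\omega\leq5^{\omega_1}+5^{\omega_2}+3\min\{5^{\omega_1},5^{\omega_2}\}$. Hence,
\[
f(m)\leq\frac1{m-1}\sum_{a=1}^{m-1}\big(f(a)+f(m-a)+3f(\min\{a,m-a\})\big).
\]
We show that $f(m)\leq\frac54m^2$. This holds for $f(1)=1$ and $f(2)=f(3)=5$. For $m\geq4$, induction and $\sum_{a=1}^{m-1}\min\{a,m-a\}^2\leq m(m^2+2)/12$ give
\[
f(m)\leq\frac54\Big(\frac{m(2m-1)}3+\frac{m(m^2+2)}{4(m-1)}\Big)\leq\frac54m^2,
\]
where the last step is equivalent to $m^2\geq10$. By Jensen's inequality, $\E[2^\omega]=O(m^\beta)$ with $\beta=\log_54<1$.

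For $m<n$, a Yule tree with $n$ taxa has on average $2n/(m(m+1))$ pendant subtrees with $m$ taxa~\cite{Rosenberg}, and each pendant subtree is a Yule tree given its size. By~\eqref{invariants}, $W\leq\sum_{v\in V}2^{\omega(v)}$. Thus, $\E[W]=O\big(n^\beta+n\sum_{m\geq1}m^{\beta-2}\big)=O(n)$. The second statement follows from Theorem~\ref{thm:stable}.1.\qed

\section{Proof of Proposition~\ref{prop:ultra}}\label{app:ultra}
Write $U=U_k\geq1$ and $J=\lfloor\log_2k\rfloor$. The \emph{height} of a vertex is its distance from the taxa below it.

For the upper bound, let $S$, $\theta$ and $O$ be as in the proof of Theorem~\ref{thm:top}.1, and let $H\leq\PD(S)$ be the height of $\rho$. For $0<y\leq H$, let $C(y)$ be the set of vertices in $V_O\setminus V_S$ which have height less than $y$ and whose parent has height at least $y$. It is an antichain of size at most $k$. For $v\in C(y)$, a taxon of $K_Y(v)$ lies outside $S$ and receives at least the fraction $2^{-\omega_Y(v)}$ of every edge between itself and the parent of $v$. Hence, $y\leq2^{\omega_Y(v)}\theta$. By Lemma~\ref{lem:orders}.3, this gives $|C(y)|\leq\min\{k,N_j\}\leq kU/2^j$ whenever $0\leq j\leq J$ and $y>2^{j-1}\theta$. Splitting the range of integration at $\theta,2\theta,\dots,2^J\theta$ yields
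\[
\PD(O)-\PD(S)\leq\int_0^H|C(y)|\,dy\leq k\theta+J\cdot\frac{k\theta U}2+2UH.
\]
With~\eqref{threshold}, the shortfall is at most $2+JU/2+2U\leq(4+J/2)U$.

For the lower bound, we may assume that $U>2$. Let $j$ attain the maximum defining $U$ and put $m=\min\{k,N_j\}$, so that $j\geq1$ and $m\geq2$. Choose $m$ junctions of order $j$ and let $Y$ be the union of their cores; then $|Y|=kU$. Mark $q=\lceil k/2^j\rceil<2m/U$ of these junctions. Give height $1$ to all proper ancestors of the chosen junctions, a small height $\varepsilon>0$ to the marked junctions and the interior vertices below them, and height $0$ to all other vertices. By Lemma~\ref{lem:forced}, every index gives the score $\varepsilon+(1-\varepsilon)2^{-j}$ to the at least $k$ taxa in marked cores, and the smaller score $2^{-j}$ to the others. So the first $k$ taxa have diversity at most $q+k\varepsilon$, while $k$ taxa meeting all $m$ cores have diversity at least $m$. For small $\varepsilon$, the ratio is at least $U/2$.\qed

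\section{Proof of Proposition~\ref{prop:FP}}\label{app:FP}
Descending from $\rho$ into a larger subtree at each step, we reach an interior vertex $v$ whose number $m$ of descendant taxa satisfies $n/3<m\leq2n/3$. More than $3r$ taxa lie in $X[v]$ and at least $3r$ lie outside. All lengths not specified below are zero.

\underline{1.:} Set $\ell(v)=m^2$. Choose $x_1,\dots,x_r\in X[v]$ and $y_1,\dots,y_{3r}\notin X[v]$, and set $\ell(x_i)=i$ and $\ell(y_i)=m+i$. Let $r$ other taxa of $X[v]$ go extinct first. After $t\leq r$ extinctions, $y_i$ has the score $m+i$ and $x_i$ has the score $m+i+\sigma_t$, where $\sigma_t=mt/(m-t)\in[0,2r]$. For $t\geq1$ we have $\sigma_t-\sigma_{t-1}=m^2/((m-t)(m-t+1))>1$, so an integer $g\in\{1,\dots,2r\}$ lies strictly between $\sigma_{t-1}$ and $\sigma_t$. Thus, the $t$-th extinction reverses the $r$ disjoint pairs $(x_i,y_{i+g})$.

\underline{2.:} Set $\ell(v)=1$. Choose $y_2,\dots,y_{r+1}\notin X[v]$ and set $\ell(y_i)=\frac32\cdot2^{-i}$. In each of the first $r$ steps, let the taxon adjacent to the root of $T_Y[v]$ go extinct. Before each such step, the caterpillar $T_Y[v]$ has at least $2r+2$ taxa, so it contains a taxon with score $2^{-i}$ for each $i\in\{2,\dots,r+1\}$. The step doubles this score, and the taxon overtakes $y_i$.

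\underline{3.:} We may assume that $k\leq n/3$. Set $\ell(v)=m$ and $\ell(y)=1+\varepsilon$ for all taxa $y\notin X[v]$. The taxa in $X[v]$ have the score $1$, so the first $k$ taxa lie outside $X[v]$ and have diversity $k(1+\varepsilon)$. Any set meeting $X[v]$ has diversity at least $m>n/3$. The claim follows for small $\varepsilon>0$.\qed

\end{document}
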